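# DISCREPANCY WEIGHTING CAN FORFEIT ALMOST ALL RETURN: SHARP BOUNDS FOR PRIVILEGED MULTI-AGENT DISTILLATION

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can decentralized students lose by favoring the teacher targets they predict best? A recent counterexample shows that discrepancy-weighted Jensen–Shannon (JSD) imitation can trail constant weighting after one small step, but the deficit is slight and later reverses. We show that it can be permanent and almost total, still with an optimal teacher and an exact auxiliary. For every gate strength $\alpha>0$ and every $\varepsilon>0$, there is a two-agent game in which gated return never exceeds $\varepsilon$, while constant weighting reaches at least $1-\varepsilon$ in the limit. The gate is strictly worse for every pair of training budgets. With two agents, the near-total loss can survive a policy-gradient term of any strength; with three, so can the ordering. We also determine the worst-case loss at the imitation optimum. For $n$ agents with $K$ actions it is, up to absolute constants,
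$$\min\Big\{1,\ \alpha n\log\big(1+\sqrt{(\log K)/n}\big)\Big\},$$
and for deterministic teachers it is $\min\{1,\alpha\sqrt n\}$. For a fixed team, a randomized teacher can therefore amplify a weak gate by a factor of order $\log\log K$, and by no more.

## 1 Introduction

A teacher with access to hidden state produces some targets that its students cannot anticipate. One response is to fit an auxiliary policy on each student's information and discount the targets it predicts badly (Weihs et al., 2021). Such a gate never consults the reward. How much damage can it do?

Anonymous (n.d., Proposition 1) gives a first answer. In a two-agent game with an optimal teacher and an exact auxiliary, a small gated JSD step earns less than a constant-weight step of the same norm. That paper also marks the limits of its example. The difference is small, and the gate wins at the limiting policies. The equal-norm comparison has no reward gradient, and it vanishes if the agents share a policy. The result is thus compatible with the gate costing only a little, and only temporarily.

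We remove these restrictions and then measure the worst case. Our construction sends the two weightings to opposite sides of a surface that neither can cross. Because they never come back together, the comparison needs no convention for matching their budgets. A sensitivity analysis of the JSD minimizer shows that the same family of games, together with the earlier binary example, is extremal up to constants.

This paper contributes:

- A counterexample with return gap arbitrarily close to one and a strict ordering at all budgets, with versions covering reward gradients, shared parameters, and quality weighting (Section 3).
- Matching upper and lower bounds on the limiting loss, jointly in gate strength, team size, and number of actions, for both randomized and deterministic teachers (Section 4).

## 2 Agreement, gates, and team return

We study finite one-step cooperative games. A state $X$ is drawn, agent $i\le n$ observes a function $H_i$ of it, and the agents act independently according to $\pi_i(\cdot\mid H_i)$. The reward depends on $X$ and the joint action and lies in $[0,1]$. Its expectation is $R(\pi)$. The teacher uses policies $T_i(\cdot\mid X)$, and the exact auxiliary is $q_i=\mathbb E[T_i\mid H_i]$.

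We drop the index $i$ and condition on $H_i$ when discussing one agent. Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide absolute constants.

### 2.1 What the gate measures

Put $\psi(x,y)=x\log(1+y/x)+y\log(1+x/y)$, with value zero when $xy=0$. Define *agreement* by
$$b(T,q)=1-\frac{\mathrm{JSD}(T,q)}{\log2}=\frac1{2\log 2}\sum_a\psi(T_a,q_a)\in[0,1].$$
The symmetric function $\psi$ has $\partial_y\psi=\log(1+x/y)\ge0$ and $\psi(x,x)=2x\log 2$. Together with $\log(1+z)\le\sqrt z$, this gives the standard bounds (cf. Lin, 1991)
$$\sum_a\min(T_a,q_a)\ \le\ b(T,q)\ \le\ \frac1{\log2}\sum_a\sqrt{T_aq_a}.\tag{1}$$

A *gate* assigns weight $w=\varphi(b(T,q))$, where $\varphi$ is positive, strictly increasing, and Lipschitz on $[0,1]$. We normalize $\varphi(0)=1$. The weight $\exp(-\alpha\,\mathrm{JSD}/\log2)$ of Anonymous (n.d.) becomes the *exponential gate* $\varphi(b)=e^{\alpha b}$. Constant weighting is $w=1$. Superscripts $g$ and $c$ mark the gated and constant arms.

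### 2.2 What the students optimize

Each student has imitation loss $\mathcal L(\pi)=\mathbb E[w\,\mathrm{JSD}(T,\pi)]$. Along the simplex its gradient is $-g/2$, where
$$g_a=\mathbb E\big[w\log(1+T_a/\pi_a)\big].$$
We call $g_a$ the *pull* on action $a$. If $q_a=0$, the pull vanishes. Otherwise it is positive, strictly decreasing in $\pi_a$, and unbounded as $\pi_a\downarrow0$. Hence $\mathcal L$ has a unique minimizer. This minimizer has the same support as $q$ and is characterized by
$$g_a=\mu\quad\text{for every $a$ in that support, for some }\mu>0.\tag{2}$$

Training ascends $\beta R-\lambda\sum_i\mathcal L_i$ in softmax logits $\theta$, with $\beta\ge0$ and $\lambda>0$. Pure imitation is $\beta=0$. For constant observations, each agent follows
$$\dot\theta_a=\pi_a\big(F_a-\langle F\rangle\big),\qquad F_a=\beta Q_a+\tfrac\lambda2g_a.\tag{3}$$
Here $Q_a$ is the expected reward when that agent plays $a$, and $\langle F\rangle=\sum_a\pi_aF_a$. The natural-gradient flow omits the leading factor $\pi_a$.

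## 3 Exact discrepancy can lose at every horizon

In a *block game*, all observations are constant and every agent has the action set $A\cup B\cup C$, a disjoint union. The teacher uses the same distribution $T(\cdot\mid X)$ for every agent. There are two kinds of state.

- Each action has a *plain state* in which the teacher plays that action. Its unnormalized mass is $\rho_A$, $\rho_B$, or $\rho_C$, according to the block.
- Each subset $U\subseteq A$ of size $\delta|A|$ has a *hint state* with $T=\frac12\mathrm{Unif}(U)+\frac12\mathrm{Unif}(C)$. These states share mass $\eta$ equally.

Let $Z$ be the total mass. By symmetry, the weights take values $w_A,w_B,w_C$ on plain states and $w_{\rm h}$ on hint states. If the student is uniform within blocks and gives them probabilities $p_A,p_B,p_C$, its pulls are
$$\begin{aligned}
Zg_A&=w_A\rho_A\log\Big(1+\frac{|A|}{p_A}\Big)+w_{\rm h}\eta\delta\log\Big(1+\frac1{2\delta p_A}\Big),\\
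Zg_B&=w_B\rho_B\log\Big(1+\frac{|B|}{p_B}\Big),\\
Zg_C&=w_C\rho_C\log\Big(1+\frac{|C|}{p_C}\Big)+w_{\rm h}\eta\log\Big(1+\frac1{2p_C}\Big).
\end{aligned}\tag{4}$$
Equation 1 gives
$$b\le\sqrt{q_a}/\log2\ \text{ in the plain state of }a,\qquad b\ge\min\{\tfrac12,q(C)\}\ \text{ in hint states}.\tag{5}$$

A hint earns extra weight because its $C$ half is predictable. That weight also multiplies its unpredictable $A$ half, whose pull carries a factor of about $\log(1/\delta)$. For small $\delta$, even a weak gate can therefore shift the balance from $B$ to $A$.

### 3.1 A comparison at all budgets

Start both arms at the uniform policy $\pi_0$. We consider two properties, a near-total loss and an ordering:
$$\sup_{t\ge0}R(\pi^g_t)\le\varepsilon\qquad\text{and}\qquad\liminf_{t\to\infty}R(\pi^c_t)\ge1-\varepsilon,\tag{L}$$
$$R(\pi^g_t)<R(\pi_0)<R(\pi^c_{t'})\qquad\text{for all }t,t'>0.\tag{O}$$

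**Theorem 1 (Permanent, near-total loss with an optimal teacher).** *Fix a gate and $\varepsilon\in(0,1)$. In each case below there is an $n$-agent game, with an exact auxiliary and teacher return one, that has the stated properties.*

*(a) For $n\ge1$: (L) and (O) under pure imitation.*

*(b) For $n\ge2$: (L) for all $\beta\ge0$ and $\lambda>0$.*

*(c) For $n\ge3$: (L) and (O) for all $\beta\ge0$ and $\lambda>0$.*

*The two arms may use different coefficients, ordinary or natural gradients, and separate or shared logits. In (a) and (c), property (O) also holds for single steps of arbitrary lengths $t,t'$ along the initial directions.*

Since $t$ and $t'$ are unrelated, (O) covers equal logit norm, equal Fisher distance, equal KL, and every other way of matching budgets. Since $\lambda$ is free, the constant arm includes the mean-matched control.

**Proof sketch.** We tune the masses so that, where an $A$ action and a $B$ action are equally likely, the gate pulls toward $A$ and constant weighting pulls toward $B$. Return is an affine function of $x^k$, where $x$ is proportional to the difference of those two probabilities and $k=1,2,3$ in the three cases. For $k\ge2$, the reward gradient vanishes on the surface $x=0$. It cannot carry either arm across, whatever its coefficient. All policies on the gated side have low return, and all stationary points on the constant arm's side concentrate on $B$. The full argument is in Appendix B.

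### 3.2 Why quality weighting does not repair the loss

The experiments of Anonymous (n.d.) multiply the gate by a quality weight and compare the product with that weight alone. With exact state values and teacher value one, the quality weight is $\mathrm{sigmoid}(\kappa(1-V_S(X)))$. Here $\kappa>0$, and $V_S(X)$ is the current students' value in state $X$. The weight is held fixed under differentiation.

**Corollary 1 (Combined versus quality-only weighting).** *Theorem 1 remains true when the weights in both arms are multiplied by this quality weight.*

The proof, also in Appendix B, adjusts the game so that the students have the same value in every state. The quality weight then only rescales $\lambda$.

## 4 How large can the limiting loss be?

The games in Theorem 1 grow as the gate weakens. We now determine how much growth is needed.

Use the exponential gate, and let $\pi^g,\pi^c$ minimize the two imitation losses. When $q$ has full support, these are the limits of pure imitation from any initial logits (Lemma 2). Define
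$$G(n,K,\alpha)=\sup\big\{R(\pi^c)-R(\pi^g)\big\}.$$
The supremum runs over games with $n$ agents, at most $K$ actions per agent, arbitrary observations, an optimal teacher, and an exact auxiliary. Let $G_{\rm det}$ be the same supremum over deterministic teachers.

**Theorem 2 (Worst-case limiting loss).** *For all $n\ge1$, $K\ge2$, and $\alpha>0$,*
$$G(n,K,\alpha)\asymp\min\Big\{1,\ \alpha n\log\Big(1+\sqrt{\tfrac{\log K}{n}}\Big)\Big\},\qquad G_{\rm det}(n,K,\alpha)\asymp\min\{1,\alpha\sqrt n\}.$$
*The upper bounds hold for $|R(\pi^c)-R(\pi^g)|$ and do not require the teacher to be optimal.*

Table 1: **The worst-case loss has three regimes.** Entries are orders of magnitude, each capped at one.

| Teacher | Team size | Loss |
|---|---|---|
| Deterministic | any $n$ | $\alpha\sqrt n$ |
| Randomized | $n\le\log K$ | $\alpha n\log\big(e+(\log K)/n\big)$ |
| Randomized | $n\ge\log K$ | $\alpha\sqrt{n\log K}$ |

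For two agents and large $K$, the loss has order $\min\{1,\alpha\log\log K\}$. As $\alpha\to0$, a fixed positive loss therefore requires a randomized teacher and a number of actions doubly exponential in $1/\alpha$. In particular, the game in Theorem 1(a) must depend on the gate.

**Proof sketch.** We turn the gate on continuously and differentiate Equation 2. Each action has an amplification factor, the ratio of its pull to its curvature, which can be of order $\log K$. The gate cannot exploit all of it. The stationarity condition bounds the weighted second moment of agreement by a constant times the common pull. As a result, one agent's total variation changes only in proportion to the logarithm of its mean amplification. We sum the weakly amplified agents in $L^1$ and the others in $L^2$ (Appendix C). Block games and a binary game attain the bounds (Appendix D).

The dependence on $K$ comes from the JSD loss. With the same gate and a forward-KL loss, the difference is at most $\alpha\sqrt n$ for every teacher (Appendix C).

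## 5 Related work

**Discrepancy weighting.** Weihs et al. (2021) use a locally informed auxiliary to balance imitation against reinforcement learning. The closest result to ours is Proposition 1 of Anonymous (n.d.), with its equal-KL extension and long-run reversal. We take from that paper the additive JSD objective, the gate, the comparison under an optimal teacher and exact auxiliary, and the hidden-bit teacher reused in Appendix D. The block games and the bounds of Theorem 2 are, to our knowledge, new.

**Distillation without improvement.** Agrawal et al. (2026) show that an $f$-divergence step toward a better teacher can reduce reward. They also show that tokenwise gradient approximations can converge to an inferior policy. Sabbaghi et al. (2026) show that adding a reward objective does not guarantee improvement, and obtain a guarantee by advantage weighting. Our comparison fixes the teacher and the divergence, uses exact gradients, and changes only the sample weights.

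**Coordination traps.** Suboptimal attractors of cooperative policy gradient are well known (Zhao et al., 2024; Zhang et al., 2026). Parts (b) and (c) of Theorem 1 draw on the same multilinear structure. Part (a) needs no such trap, since its objective is convex in the policy.

**Centroids and product measures.** Di et al. (2026) characterize the forward- and reverse-KL aggregates of several teachers and exhibit fragility of the latter. Our minimizer is a weighted Jensen–Shannon centroid (Nielsen, 2019). Nielsen & Nock (2013) note that on the positive half-line this centroid has an unbounded influence function. Total variation between product measures is studied by Kontorovich (2024) and Avital et al. (2026). Our passage from one agent to $n$ uses standard moment estimates of that kind; the new step is the single-agent sensitivity bound in Lemma 4.

## 6 Discussion and conclusion

The eventual benefit of gating in the earlier counterexample is a feature of that game. In general, an arbitrarily weak gate can turn nearly optimal learning into nearly zero return, and neither longer training nor retuning the imitation coefficient need help. Theorem 2 gives the corresponding guarantee. For example, with a deterministic teacher, the limiting loss is small in every game exactly when $\alpha\sqrt n$ is small.

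**Limitations.** These are worst-case results for one-step games with tabular policies, exact gradients, and rewards designed for the purpose. They do not cover PPO clipping, adaptive optimizers, or ADVISOR's complementary weighting, and they do not estimate how often the failure occurs. The action sets in Theorem 1 are very large. In parts (b) and (c), the initial policy is a stationary point of the return. We do not claim (O) for two agents with a reward gradient. Theorem 2 concerns pure imitation and leaves the best constants open.

## References

Rishabh Agrawal, Jacob Fein-Ashley, and Paria Rashidinejad. Reinforcement learning from rich feedback with distributional DAgger. arXiv:2606.05152, 2026.

Anonymous. Discrepancy is not advice utility: On privileged multi-agent distillation. Manuscript under review, n.d.

Ariel Avital, Aryeh Kontorovich, Roman Vershynin, and Guangyi Zou. Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049, 2026.

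Qiwei Di, Xuheng Li, Kaixuan Ji, Chenggong Zhang, Heyang Zhao, and Quanquan Gu. Understanding off- vs on-policy distillation: A tale of distinct training objectives. arXiv:2609.38666, 2026.

Aryeh Kontorovich. On the tensorization of the variational distance. arXiv:2409.10368, 2024.

Joseph P. LaSalle. Some extensions of Liapunov's second method. *IRE Transactions on Circuit Theory*, 7(4):520–527, 1960.

Jianhua Lin. Divergence measures based on the Shannon entropy. *IEEE Transactions on Information Theory*, 37(1):145–151, 1991.

Frank Nielsen. On a generalization of the Jensen–Shannon divergence. arXiv:1912.00610, 2019.

Frank Nielsen and Richard Nock. Total Jensen divergences: Definition, properties and k-means++ clustering. arXiv:1309.7109, 2013.

Mahdi Sabbaghi, George Pappas, Hamed Hassani, and Adel Javanmard. When to follow the teacher: Advantage-based on-policy distillation. arXiv:2610.31563, 2026.

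Luca Weihs, Unnat Jain, Iou-Jen Liu, Jordi Salvador, Svetlana Lazebnik, Aniruddha Kembhavi, and Alex Schwing. Bridging the imitation gap by adaptive insubordination. In *NeurIPS*, 2021.

Yizhou Zhang, Yashaswini Murthy, Laixi Shi, and Adam Wierman. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.

Wenshuai Zhao, Yi Zhao, Zhiyuan Li, Juho Kannala, and Joni Pajarinen. Optimistic multi-agent policy gradient. In *ICML*, 2024.

## A Rewards, limit points, and a binomial test

**Lemma 1 (Making the teacher optimal).** *Suppose each action of agent 1 lies in the support of $T_1(\cdot\mid X)$ with probability at most $\xi<1$. Then every function $\bar r$ from joint actions to $[\xi,1]$ equals $\mathbb E_X r(X,\cdot)$ for a reward $r\in[0,1]$ under which the teacher earns one.*

*Proof.* Let $\xi_{\mathbf a}\le\xi$ be the probability that joint action $\mathbf a$ lies in the teacher's support. Pay one when it does, and $(\bar r(\mathbf a)-\xi_{\mathbf a})/(1-\xi_{\mathbf a})$ otherwise. ∎

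With constant observations, the students' return depends on $r$ only through $\bar r$.

**Lemma 2 (Limit points).** *If each $q_i$ has full support, both flows of Section 2.2 keep the policies in a compact subset of the open simplices. At every limit point, each agent's $F_a$ is independent of $a$. For $\beta=0$, the flows converge to the minimizer in Equation 2.*

*Proof.* We have $0\le Q_a\le1$ and $\langle g\rangle\le\mathbb Ew$, while $g_a\to\infty$ as $\pi_a\to0$. So there is $\pi_{\min}>0$ such that $F_a>\langle F\rangle$ whenever $\pi_a<\pi_{\min}$.

For the natural gradient, $\frac d{dt}\log\pi_a=F_a-\langle F\rangle$, which bounds $\pi_a$ away from zero. For the ordinary gradient, $\sum_a\theta_a$ is conserved and may be taken to be zero. Then $\pi_a\le e^{\theta_a}$, so $\theta_a$ increases whenever it is below $\log\pi_{\min}$. All logits are therefore bounded below, and hence also above.

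The objective's time derivative is the sum, over agents and actions, of $(F_a-\langle F\rangle)^2$ times $\pi_a^2$ or $\pi_a$. By LaSalle's principle (LaSalle, 1960), the derivative of a monotone Lyapunov function vanishes at every limit point of a precompact trajectory. For $\beta=0$, Equation 2 identifies that point uniquely. ∎

Pure imitation decouples across agents and observations, so its convergence also holds for nonconstant observations.

**Lemma 3 (Binomial test).** *Suppose $np\ge1/4$ and $p'\le(1-\gamma)p$, with $\gamma\in[0,1]$. Then some $f$ with values in $[0,1]$ satisfies*
$$\mathbb Ef(\mathrm{Bin}(n,p))-\mathbb Ef(\mathrm{Bin}(n,p'))\ge\tfrac1{16}\min\{1,\gamma\sqrt{np}\}.$$

*Proof.* Put $\sigma=\sqrt{np}\ge1/2$. Let $f$ rise linearly from zero to one on $[np-6\sigma,np+6\sigma]$ and be constant on either side.

For $p-\min\{\gamma p,\sigma/n\}\le r\le p$, a variable $Y\sim\mathrm{Bin}(n-1,r)$ has mean in $[np-3\sigma,np]$ and variance at most $\sigma^2$. By Chebyshev's inequality, both $Y$ and $Y+1$ lie in the rising interval with probability at least $3/4$. Thus
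$$\frac d{dr}\mathbb Ef(\mathrm{Bin}(n,r))=n\,\mathbb E[f(Y+1)-f(Y)]\ge\frac n{16\sigma}.$$
The derivative is nonnegative for all other $r$. Integrate from $p'$ to $p$. ∎

## B A surface that neither arm can cross

This appendix proves Theorem 1 and Corollary 1.

**Parameters.** Choose an integer $M\ge6/\varepsilon$ and put
$$\tau=\frac1{M+2},\qquad c=\varphi\Big(\frac1{2M(M+3)}\Big)-1>0.$$
Next choose $\delta\le1/M$, the reciprocal of an integer, so that
$$c\log\frac1{2\delta}>\log\frac{4M}{\tau^2}.\tag{6}$$
Set $D=\log\big(2M/(\delta\tau^2)\big)$. Finally, let $N$ be a sufficiently large multiple of $M/\delta$. Asymptotic notation in this appendix refers to $N\to\infty$ with the earlier choices fixed. Use the block game with
$$|A|=MN,\quad|B|=|C|=N,\quad\rho_A=1,\quad\rho_B=1+\frac D{\log N},\quad\rho_C=\frac12,\quad\eta=\frac1\delta.$$

Then $N\le Z\le(M+3)N$, so $q(C)\ge1/(2(M+3))$. Each action lies in the teacher's support with probability $O(1/N)$, and in particular $q_a=O(1/N)$. In the gated arm, Equation 5 and the Lipschitz property give
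$$w_{\rm h}\ge1+c,\qquad1\le w_A,w_B,w_C\le1+O(N^{-1/2}).$$

**Ordering the constant pulls.** With all weights equal to one, Equation 4 gives $Zg_B>\rho_B\log N=\log N+D$. If $p_A\ge\tau$, then
$$Zg_A\le\log\frac{2MN}\tau+\log\frac1{\delta\tau}=\log N+D.$$
If $p_C\ge\tau$, then $Zg_C\le\frac12\log N+O(1)$. For large $N$, the constant arm therefore satisfies
$$p_A\ge\tau\ \Rightarrow\ g_B>g_A,\qquad p_C\ge\tau\ \Rightarrow\ g_B>g_C.\tag{7}$$

**Ordering the gated pulls.** Write $\pi_A,\pi_B,\pi_C$ for the probabilities of single actions in each block. Put $\zeta=w_B\rho_B-1=(D+o(1))/\log N>0$. If $\pi_A=\pi_B$, then $|A|/p_A=|B|/p_B$, and Equation 4 gives
$$\begin{aligned}
Z(g_A-g_B)&\ge(1+c)\log\frac1{2\delta p_A}-\zeta\log\frac{2MN}{p_A}\\
&=c\log\frac1{2\delta}-\log\frac{4M}{\tau^2}+o(1)+(1+c-\zeta)\log\frac1{p_A}.
\end{aligned}$$
The $o(1)$ term does not depend on the policy, and the last term is nonnegative for large $N$. By Equation 6, the gated arm satisfies
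$$\pi_A=\pi_B\ \Rightarrow\ g_A>g_B.\tag{8}$$

**The reward.** Take $k=1,2,3$ in cases (a), (b), (c), respectively. Let $\chi$ equal $-1/M$ on $A$, one on $B$, and zero on $C$. Define
$$\bar r(a_1,\dots,a_n)=\frac2M+\Big(1-\frac2M\Big)\binom nk^{-1}\sum_{|I|=k}\ \prod_{i\in I}\chi(a_i),$$
where $I$ ranges over sets of agents. Each product lies in $[-1/M,1]$, so $\bar r\in[1/M,1]$. For large $N$, Lemma 1 realizes $\bar r$ with teacher return one.

By symmetry and uniqueness of solutions, the agents remain identical and uniform within blocks. Sharing their logits changes the flow by at most a constant time factor. For these policies, put
$$x=\langle\chi\rangle=p_B-p_A/M=N(\pi_B-\pi_A).$$
Then
$$R=\frac2M+\Big(1-\frac2M\Big)x^k,\qquad Q_a-Q_{a'}=\frac kn\Big(1-\frac2M\Big)x^{k-1}\big(\chi(a)-\chi(a')\big).\tag{9}$$
Recall that $\beta=0$ when $k=1$. In all three cases,
$$x=0\ \Rightarrow\ \beta Q_A=\beta Q_B,\qquad x\ge0\ \Rightarrow\ \beta Q_B\ge\max\{\beta Q_A,\beta Q_C\}.\tag{10}$$
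In either flow, whenever $\theta_a=\theta_{a'}$, the derivative of $\theta_a-\theta_{a'}$ has the sign of $F_a-F_{a'}$.

**The gated trajectory.** By Equations 8 and 10, $\theta_A-\theta_B$ has positive derivative whenever it vanishes. It starts at zero, so it is positive for all $t>0$. Hence $-1/M<x<0$ and $R\le2/M+1/M^2\le\varepsilon$. For odd $k$, moreover, $R<2/M=R(\pi_0)$.

**The constant trajectory.** Suppose $\theta_B\ge\max\{\theta_A,\theta_C\}$. Then $x\ge0$ and $p_B\ge\tau$. If $\theta_B=\theta_A$, then $p_A=Mp_B\ge\tau$, so $F_B>F_A$ by Equations 7 and 10. If $\theta_B=\theta_C$, then $p_C=p_B\ge\tau$, so $F_B>F_C$.

Both differences $\theta_B-\theta_A$ and $\theta_B-\theta_C$ thus become positive immediately, and neither can be the first to return to zero. Therefore $x>0$ and $R>R(\pi_0)$ for all $t>0$. This proves (O) for odd $k$. Along a single step, $\theta_B-\theta_A$ is linear in the step length and has the same sign as in the corresponding flow. So (O) holds for single steps too.

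At any limit point of the constant trajectory, $x\ge0$, and Lemma 2 gives $F_A=F_B=F_C$. Equation 10 forces $g_B\le\min\{g_A,g_C\}$. Equation 7 then forces $p_A,p_C<\tau$. Consequently
$$x>1-(2+1/M)\tau\ge1-2/M,\qquad R\ge x^k\ge1-6/M\ge1-\varepsilon.$$
This proves (L) and Theorem 1. ∎

**Adding the quality weight.** In the hint states, replace $\mathrm{Unif}(C)$ by the uniform law on an independent, uniformly random subset of $C$ of density $1/M$. Include that subset in the state. The auxiliary is unchanged, and hint agreement is at least $1/(2M(M+3))$, so $w_{\rm h}\ge1+c$ still holds. The formulas for $g_A$ and $g_B$ are unchanged, and the hint term of $Zg_C$ remains $O(1)$ for $p_C\ge\tau$. Equations 7 and 8 persist.

In each state, the teacher's joint support now occupies a fraction $f\le1/M$ of each product of blocks. The function $\bar r$ is constant on that product. Pay one on the support and $(\bar r-f)/(1-f)$ on the rest. The game is invariant under permutations of agents and common permutations within blocks. The flows therefore retain their symmetry, and Equation 9 remains valid.

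Along these flows, $V_S(X)=R$ in every state. The quality weight is the scalar $\omega(R)=\mathrm{sigmoid}(\kappa(1-R))\in[1/2,1)$, which replaces $\lambda$ by $\lambda\omega(R)$. The sign and compactness arguments are unaffected. The new field is $\omega(R)$ times the ascent field of $\beta\Psi(R)-\lambda\sum_i\mathcal L_i$, where $\Psi'=1/\omega$. Using this Lyapunov function in Lemma 2 gives the same conclusion about limit points. This proves Corollary 1. ∎

## C How far a gate can move the minimizer

This appendix proves the upper bounds in Theorem 2. Put $L=\log K$.

**A path of minimizers.** Fix an agent and an observation, and discard actions with $q_a=0$. Write $b=b(T,q)$. For $s\in[0,1]$, let $\pi(s)$ minimize the loss with weight $w=e^{s\alpha b}$, and let $\mu(s)$ be its common pull. Define
$$z_a=\frac{T_a}{\pi_a},\qquad h_a=\mathbb E\frac{wz_a}{1+z_a},\qquad\Lambda_a=\frac\mu{h_a},\qquad y_a=\frac{\mathbb E[wb\log(1+z_a)]}{h_a},\qquad m=\langle\Lambda\rangle.$$

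We have $\partial g_a/\partial\log\pi_a=-h_a<0$. So Equation 2, together with $\sum_a\pi_a=1$, has a nonsingular Jacobian in $(\log\pi,\mu)$, and the path is smooth. Let $u_a=\frac d{ds}\log\pi_a$. Differentiation gives $\alpha h_ay_a-h_au_a=\mu'$ and $\langle u\rangle=0$. Hence
$$u_a=\alpha\Big(y_a-\frac{\langle y\rangle}m\Lambda_a\Big).\tag{11}$$
Norms below are taken in $L^1(\pi)$ and $L^2(\pi)$.

**Lemma 4 (Sensitivity of one student).** *We have $m\ge1$ and*
$$\|u\|_1\lesssim\alpha\log(e+m),\qquad\|u\|_2\lesssim\alpha\sqrt{L/m}\,\log(e+m).$$
*If the teacher is deterministic, then $\|u\|_2\lesssim\alpha$.*

*Proof.* **Amplification.** Let $\mathbb E_a$ denote expectation over states with density $wz_a/((1+z_a)h_a)$. Then
$$\Lambda_a=\mathbb E_a\big[(1+1/z_a)\log(1+z_a)\big],\qquad y_a=\mathbb E_a\big[b\,(1+1/z_a)\log(1+z_a)\big].$$
For $z>0$ we have $1\le(1+1/z)\log(1+z)\le1+\log(1+z)$. Since $z_a\le1/\pi_a$,
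$$1\le\Lambda_a\le1+\log(1+1/\pi_a).\tag{12}$$
In particular, $m\ge1$. Actions with $\pi_a\ge K^{-2}$ have $\Lambda_a\lesssim L$. Each remaining action has $\pi_a\Lambda_a^2\lesssim\sqrt{\pi_a}\le1/K$. Summing, and then using $m^2\le\langle\Lambda^2\rangle$, gives
$$\langle\Lambda^2\rangle\lesssim Lm,\qquad m\lesssim L.\tag{13}$$

**Agreement is controlled by the pull.** Put $r_a=q_a+\pi_a$. Sum Equation 2 against $r$, and use $\log(1+z)\ge\min\{1,z\}\log2$:
$$2\mu\ge\mathbb E\Big[w\sum_ar_a\log(1+T_a/r_a)\Big]\ge(\log2)\,\mathbb E\Big[w\sum_a\min(T_a,q_a)\Big].$$
By Equation 1 and Cauchy–Schwarz,
$$(b\log2)^2\le\Big(\sum_a\min(T_a,q_a)\Big)\Big(\sum_a\max(T_a,q_a)\Big)\le2\sum_a\min(T_a,q_a).$$
Therefore
$$\mathbb E[wb^2]\le\frac{4\mu}{(\log2)^3}\le13\mu.\tag{14}$$

**Only the logarithm of amplification enters.** For $0<b\le1$, we have $1+z\le(1+b^2z)/b^2$ and $2b\log(1/b)\le1$. Thus
$$b\big(1+\log(1+z)\big)\le2+\log(1+b^2z),$$
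which also holds at $b=0$. Put $v_a=\mathbb E[wb^2z_a]/\mu$. Then $\mathbb E_a[b^2z_a]\le\Lambda_av_a$. Since $\sum_a\pi_az_a=1$, Equation 14 gives $\langle v\rangle\le13$. By Jensen's inequality,
$$0\le y_a\le2+\log(1+\Lambda_av_a)\le2+\log(e+\Lambda_a)+\log(e+v_a).$$
The function $\log^2(e+x)$ is concave on $x\ge0$, so
$$\langle y\rangle\le\|y\|_2\le2+\log(e+m)+\log(e+13)\lesssim\log(e+m).$$
Equation 11 now gives $\|u\|_1\le2\alpha\langle y\rangle\lesssim\alpha\log(e+m)$. With Equation 13, it also gives
$$\|u\|_2\le\alpha\|y\|_2\big(1+\|\Lambda\|_2/m\big)\lesssim\alpha\sqrt{L/m}\,\log(e+m).$$

**Deterministic teachers.** When the teacher plays $a$, its agreement $b_a$ and weight $w_a$ are nondecreasing functions of $q_a$. Let $*$ be an action maximizing $q_a$. Here $y_a=b_a\Lambda_a$, so $\langle y\rangle/m\in[0,b_*]$. Equations 11 and 1 give
$$|u_a|\le\alpha b_*\Lambda_a\lesssim\alpha\sqrt{q_*}\,\Lambda_a.$$
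Put $\ell_a=\log(1+1/\pi_a)$. Equation 2 reads $q_aw_a\ell_a=q_*w_*\ell_*$. Since $w_a\le w_*$ and $\ell_*\ge\log 2$, we get $1/\ell_a\le q_a/(q_*\log2)$.

The quantity $\pi_a(1+\ell_a)^2\ell_a$ is bounded by an absolute constant. By Equation 12, $\langle\Lambda^2\rangle\lesssim\sum_a1/\ell_a\lesssim1/q_*$. Hence $\|u\|_2\lesssim\alpha$. ∎

**Summing over agents.** Fix $s$ and a state, which fixes every observation. The students' actions $a_i$ are independent, and the variables $u_i(a_i)$ have mean zero. The $s$-derivative of the expected reward in this state is the expectation of the reward times $\sum_iu_i(a_i)$. For every set $I$ of agents, its absolute value is therefore at most
$$\mathbb E\Big|\sum_iu_i(a_i)\Big|\le\sum_{i\in I}\|u_i\|_1+\Big(\sum_{i\notin I}\|u_i\|_2^2\Big)^{1/2}.\tag{15}$$

The function $\log(e+m)/\sqrt m$ is decreasing. Apply Lemma 4 in three cases.

- If $n\le L$, take $I=\{i:m_i\le L/n\}$. Both terms are $\lesssim\alpha n\log(e+L/n)$.
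- If $n>L$, take $I=\emptyset$ and use $m_i\ge1$. The bound is $\lesssim\alpha\sqrt{nL}$.
- If the teacher is deterministic, take $I=\emptyset$. The bound is $\lesssim\alpha\sqrt n$.

In their respective ranges, the first two bounds are $\asymp\alpha n\log(1+\sqrt{L/n})$. Average over states, integrate over $s$, and use $|R(\pi^c)-R(\pi^g)|\le1$. This proves the upper bounds. ∎

**Forward KL.** For the loss $\mathbb E[w\,\mathrm{KL}(T\|\pi)]$, the minimizer is $\mathbb E[wT]/\mathbb Ew$. Then $u_a/\alpha$ is a difference of two weighted averages of $b$, so $|u_a|\le\alpha$. Equation 15 bounds the return difference by $\alpha\sqrt n$.

## D Games that attain the bounds

**A deterministic teacher.** Use the hidden bit of Anonymous (n.d.): $X\sim\mathrm{Bernoulli}(3/4)$, observations are constant, and the teacher tells everyone to play $X$. The two agreements $b_1>b_0$ are absolute constants. If $p$ is the probability of action one, Equation 2 becomes
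$$\frac{\log(1+1/(1-p))}{\log(1+1/p)}=3e^{\alpha(b_1-b_0)},$$
with $\alpha=0$ for constant weighting. The left side is smooth and strictly increasing, and equals one at $p=1/2$. So $p^g>p^c>1/2$ and $p^g-p^c\gtrsim\min\{1,\alpha\}$.

Apply Lemma 3 with $p=p^g$, $p'=p^c$, and $\gamma=1-p^c/p^g$. By Lemma 1 with $\xi=3/4$, the mean reward
$$\bar r=1-\tfrac14f(\text{number of agents playing one})$$
is compatible with an optimal teacher. This proves
$$G\ge G_{\rm det}\gtrsim\min\{1,\alpha\sqrt n\}.$$
It also proves the lower bound for $G$ whenever $K$ is below any fixed constant. From now on, $K$ exceeds a sufficiently large absolute constant.

**A block game with a prescribed minimizer.** Give all three blocks size $N=\lfloor K/3\rfloor$. In this appendix put $L=\log N\asymp\log K$, and set
$$\nu=\min\{n,\lfloor L\rfloor\},\qquad\delta=\frac{\lceil N\nu/L\rceil}N,\qquad\eta=\frac L2.$$
Then $\nu/L\le\delta\le1$ and $\eta\delta\le\nu$. We arrange for the constant minimizer to be
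$$(p_A^c,p_B^c,p_C^c)=\Big(\frac12-\frac1{4\nu},\ \frac1{4\nu},\ \frac12\Big).$$
With $\ell(p)=\log(1+N/p)$, define
$$\mu_0=\ell(p_A^c)+\eta\delta\log\Big(1+\frac1{2\delta p_A^c}\Big),\qquad\rho_A=1,\quad\rho_B=\frac{\mu_0}{\ell(p_B^c)},\quad\rho_C=\frac{\mu_0-\eta\log2}{\ell(1/2)}.$$
With unit weights, all three expressions in Equation 4 equal $\mu_0$ at $p^c$. So $p^c$ is the minimizer.

For $a>0$, the function $\delta\log(1+a/\delta)$ increases in $\delta$. Since $p_A^c\ge1/4$,
$$L\le\mu_0\le L+\log5+\tfrac L2\log3\le2L.$$
For large $N$, it follows that $\rho_B\le2$, $1/2\le\rho_C\le2$, and $N\le Z\le6N$. Hence $q(C)\ge1/12$ and $q_a\le3/N$. Each action lies in the teacher's support with probability at most $(2+\eta)/N\le1/2$.

**The gate raises two of the pulls.** By Equation 5, agreement is at most $3/\sqrt N$ in plain states and at least $1/12$ in hint states. Divide all gated weights by $w_B$, which leaves the minimizer unchanged. For large $N$ and every $\alpha>0$,
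$$w_B=1,\qquad w_A,w_C\ge1-3\alpha/\sqrt N,\qquad w_{\rm h}\ge1+\alpha/24.$$
Put $\Gamma=\eta\delta\log(1+1/(2\delta))$. Monotonicity in $\delta$ gives
$$\tfrac12\log\tfrac32\ \le\ \frac\nu2\log\Big(1+\frac L{2\nu}\Big)\ \le\ \Gamma\ \le\ \eta\log\tfrac32.\tag{16}$$

Let $J\in\{A,C\}$ and $p\in[p_J^c,1]$. In $Zg_J^c(p)$, the plain term is at most $\mu_0\le2L$ and the hint term is at least $\Gamma$. Consequently, for large $N$,
$$Zg_J^g(p)\ge Zg_J^c(p)-\frac{6\alpha L}{\sqrt N}+\frac{\alpha\Gamma}{24}\ge Zg_J^c(p)+\frac{\alpha\Gamma}{48}.\tag{17}$$

**Block $B$ loses mass.** Let $\gamma=\min\{1/2,\alpha\Gamma/300\}$. We claim that $p_B^g\le(1-\gamma)p_B^c$.

Suppose not, and let $\mu_1$ be the common value of $Zg^g$ at the gated minimizer. Every function $\log(1+a/p)$ is decreasing and 1-Lipschitz in $\log p$. The equation for $B$ therefore gives
$$\mu_1\le\mu_0+2\log\frac1{1-\gamma}\le\mu_0+4\gamma.$$
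If $p_C^g\le p_C^c$, Equation 17 gives $\mu_1\ge\mu_0+\alpha\Gamma/48$. Otherwise, conservation of mass gives $p_A^g<p_A^c+\gamma p_B^c\le(1+\gamma/\nu)p_A^c$. Applying Equation 17 at this last point yields
$$\mu_1\ge\mu_0-(1+\eta\delta)\frac\gamma\nu+\frac{\alpha\Gamma}{48}\ge\mu_0-2\gamma+\frac{\alpha\Gamma}{48}.$$
In both cases $\alpha\Gamma/48\le6\gamma\le\alpha\Gamma/50$, a contradiction.

**From mass to return.** Since $np_B^c=n/(4\nu)\ge1/4$, Lemma 3 applies to the number of agents who play in $B$. Take $\bar r=\frac12+\frac12f$, which Lemma 1 realizes with an optimal teacher. Then
$$R(\pi^c)-R(\pi^g)\ge\frac1{32}\min\Big\{1,\gamma\sqrt{\frac n{4\nu}}\Big\}\gtrsim\min\Big\{1,\ \alpha\sqrt{n\nu}\,\log\Big(1+\frac L{2\nu}\Big)\Big\},$$
where the last step uses $n\ge\nu$ and Equation 16.

For $n\le L$, we have $\nu=n$, and the second entry of the minimum has order $\alpha n\log(e+L/n)$. For $n>L$, we have $\nu=\lfloor L\rfloor$, and it has order $\alpha\sqrt{nL}$. These match the bounds of Appendix C and complete the proof of Theorem 2. ∎
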